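# Simple Regret Minimization for Contextual Bandits with Fewer Rounds than Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

A contextual bandit with $A$ arms and linear rewards in $d$ dimensions has about $Ad$ parameters, and existing worst-case guarantees for pure exploration spend at least that many rounds. We show that this is unnecessary for every log-concave context distribution, with no sparsity, rank or gap assumption. For Gaussian contexts and optimal value at most one, the minimax number of rounds needed for simple regret $\epsilon$ is, up to logarithmic factors,
$$\big(A^{(1-\epsilon)^2}d+A\sqrt d\,\big)/\epsilon^2 ,$$
and a polynomial-time algorithm attains it. For any known log-concave distribution, the same lower bound holds, and the upper bound holds with $A^{1-\epsilon}$ in place of $A^{(1-\epsilon)^2}$. Non-adaptive exploration needs $Ad/\epsilon^2$ rounds for all of these distributions. Our algorithm, Contextual-Sieve, tests each arm cheaply and estimates the reward functions of only a small fraction of them.

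## 1 Introduction

In a contextual bandit, a learner repeatedly sees a context, picks one of $A$ arms, and observes the reward of that arm alone. Deshmukh et al. (2018) formulated the pure exploration version of this problem. The learner explores for $T$ rounds without penalty, commits to a policy, and is judged by the *simple regret* of that policy. Their Contextual-Gap algorithm directs exploration toward competitive arms, and in their experiments it outperforms uniform sampling. Its guarantee, however, begins after a burn-in that pulls every arm at least as many times as there are feature dimensions. We ask whether every arm has to be learned in this way, and how much adaptive exploration can save over uniform sampling.

Later work developed non-adaptive designs (Zanette et al., 2021), instance-dependent algorithms (Li et al., 2022) and active selection of contexts (Brunskill et al., 2026). The worst-case bounds in these papers are at least linear in the number of parameters, which is about $Ad$ when each arm has its own linear model. For one-hot contexts, order $Ad/\epsilon^2$ rounds are necessary (Li et al., 2022). For Gaussian contexts, Kong et al. (2020) showed that the *value* of the optimal policy can be estimated in about $A\sqrt d$ rounds, and Lee et al. (2023) extended sublinear value estimation to other distributions. Neither method returns a policy.

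Our contributions are these: 1. We determine the minimax sample complexity of policy learning with Gaussian contexts, up to logarithmic factors. At fixed accuracy it is polynomially smaller than $Ad$. 2. We obtain a polynomial saving for every log-concave context distribution. 3. We prove that non-adaptive exploration has no such saving for any of these distributions. 4. We derive the exact limiting learning curve for Gaussian contexts when $A$ and $T$ are powers of $d$.

Section 2 gives the motivation and Section 3 the formal problem. Section 4 describes the algorithm, and Section 5 states the guarantees and lower bounds. Section 6 discusses consequences and limitations, and Section 7 concludes. Proofs are in the appendices.

## 2 Motivation

Deshmukh et al. (2018) were motivated by a spacecraft that uses telemetry to choose among sensors and receives feedback only during part of its orbit. In such a system the length of the exploration phase is fixed externally. With many arms and rich telemetry, feedback may end before each arm has received $d$ pulls. Uniform sampling then learns almost nothing about any reward function. The alternative is to learn some arms well and abandon the rest, which raises two difficulties.

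First, a small set of arms must retain most of the optimal value, even when all $A$ arms are equally likely to be best. For independent Gaussian rewards, the best of $A^{\rho^2}$ arms earns about a fraction $\rho$ of the best of all $A$. We show that no correlation structure is worse. De et al. (2024) and Nadimpalli (2026) approximate a Gaussian supremum with far fewer variables, but they add constant shifts to those variables. A policy cannot collect the shifts, so we need a statement about unshifted subsets.

Second, the set must be found without learning the discarded arms. Kong and Valiant (2018) showed that the signal strength of a regression can be measured with about $\sqrt d$ samples. Here we must detect whether an arm beats the current set on a polynomially small fraction of contexts. Estimating that fraction by a general additive-error method would cost polynomial factors in $A$. We give tests with relative error, whose cost is only polylogarithmic in the inverse of the fraction.

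## 3 Formal Setting

Contexts $x_t\in\mathbb R^d$ are drawn i.i.d. from a distribution $\nu$, whitened to have mean zero and identity covariance. With $\phi(x)=(1,x)$, arm $a\in[A]$ has expected reward
$$f_a(x)=\langle w_a,\phi(x)\rangle=b_a+\langle\theta_a,x\rangle .$$
This is the model of Deshmukh et al. (2018) with the kernel $1+\langle x,x'\rangle$.

At time $t\le T$ the learner sees $x_t$, chooses $a_t$ and observes $r_t=f_{a_t}(x_t)+\zeta_t$. Given the past and $(x_t,a_t)$, the noise $\zeta_t$ is centered and $\sigma$-sub-Gaussian, with an unknown law that depends only on $(x_t,a_t)$. We fix a constant $\sigma\ge4$, so any smaller noise level is also covered by our upper bounds. A learner is *non-adaptive* if its choices of arms do not depend on observed rewards.

We write $|\cdot|$ for the Euclidean norm and $L=\ln A$, with $A\ge2$. The positive constants $c,C$ may change from line to line. They depend only on $\sigma$ and on the constant $\epsilon_0$ in Theorem 5.4.

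### 3.1 Problem Statement

After exploring, the learner outputs a policy $\Omega:\mathbb R^d\to[A]$. For nonempty $B\subseteq[A]$, define
$$V(\Omega)=\mathbb E_x f_{\Omega(x)}(x),\qquad V(B)=\mathbb E_x\max_{a\in B}f_a(x),\qquad V^*=V([A]).$$
The simple regret at $x$ is $R(x)=\max_af_a(x)-f_{\Omega(x)}(x)$, and its average is $V^*-V(\Omega)$.

Let $T^*(\epsilon)$ be the least $T$ for which some learner has $\mathbb E[V^*-V(\Omega)]\le\epsilon$ on every instance satisfying the assumptions of Section 5, for the given $A$, $d$ and $\nu$. Let $T^{\rm na}(\epsilon)$ be the same quantity for non-adaptive learners. We want to determine both.

## 4 Algorithm

The algorithm makes one pass over the arms and maintains a pool of learned arms. Its threshold rule is in the spirit of streaming submodular maximization (Badanidiyuru et al., 2014).

### 4.1 Estimating Expected Rewards

If arm $a$ is pulled regardless of the context, then $u=r\phi(x)$ has mean $w_a$. Under our assumptions, $\Gamma=\mathbb E uu^\top\preceq CI$ (Appendix A). The standard median trick then gives the following lemma.

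**Lemma 4.1 (Fitting an arm).** *For $\eta,\delta\in(0,1)$, using $Cd\eta^{-2}\ln(2/\delta)$ pulls of arm $a$, one can compute in polynomial time a vector $\hat w_a$ such that $|\hat w_a-w_a|\le\eta$ with probability at least $1-\delta$.*

We write $\hat f_a=\langle\hat w_a,\phi\rangle$ and $\hat w_a=(\hat b_a,\hat\theta_a)$.

### 4.2 Contextual-Sieve Algorithm

The parameters are a frequency $p\in(0,1/8]$, a margin $\tau\in(0,1]$ and a failure probability $\delta\in(0,1)$. For a pool $S$, let $M(x)=\max_{b\in S}\hat f_b(x)$. A *screen* is a test that accepts or rejects a new arm $a$. We call its answer *correct* if
$$
\begin{aligned}
\text{reject}&\ \Longrightarrow\ \nu(f_a-M>4\tau)<p,\\
\text{accept}&\ \Longrightarrow\ \nu(f_a-M>2\tau)\ge p/100 .
\end{aligned}\tag{1}
$$
Appendix C constructs the screens.

> **Algorithm 1: Contextual-Sieve**
>
> Every fit has accuracy $c\tau/\ln(A/p)$. Every fit and screen uses fresh rounds and has failure probability $\delta/(2A)$.
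>
> *Exploration phase.* Fit arm 1 and set $S=\{1\}$. For $a=2,\dots,A$:
> 1. Screen arm $a$ against the current $M$.
> 2. If it is accepted and $|S|\le600/(p\tau)$, fit it and add it to $S$.
>
> *Exploitation phase.* Play $\Omega(x)\in\arg\max_{b\in S}\hat f_b(x)$.

### 4.3 Comparison of Contextual-Sieve and Contextual-Gap

Contextual-Gap compares confidence intervals for the numbers $f_a(x)$. After $n\ll d$ pulls of an arm, at least $d-n$ directions are unobserved, so these intervals are wide at typical contexts. A screen asks only about the *distribution* of $f_a(x)-M(x)$. Two cases with Gaussian contexts show the difference.

- **Case 1.** One unknown arm has $|\theta_a|=1$ and all others have $f_a=0$. Narrow intervals for all arms take about $Ad$ rounds. The sieve finds the useful arm in about $A\sqrt d$ rounds and learns it in about $d$ more.
- **Case 2.** The $\theta_a$ are orthogonal with norm $(2L)^{-1/2}$, and $b_a=0$. Every arm is optimal equally often, so none is dominated. The sieve stops accepting once a new arm rarely improves on the pool. A pool of $A^{\rho^2}$ arms already earns about $\rho V^*$.

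## 5 Learning Theoretic Analysis

We make the following assumptions.

- **A I.** The distribution $\nu$ is log-concave and known to the learner.
- **A II.** $b_a\ge0$ for all $a$, and $V^*\le1$.
- **A III.** $|\theta_a|\le\sigma$ for all $a$.

Assumption A I includes Gaussians and uniform distributions on convex bodies. Assumption A II fixes the unit in which regret is measured. Both A II and A III hold whenever expected rewards lie in $[0,1]$.

To treat the Gaussian and general cases together, we use a centered reference variable $Z$. It is standard normal when $\nu$ is Gaussian, and otherwise $Z+1$ is a standard exponential variable. Put $\Psi(z)=\mathbb P(Z>z)$ and $z_p=\Psi^{-1}(p)$. Since $p\le1/8$, we have $z_p\ge1$.

A rejected arm may beat the pool with probability nearly $p$, and we will take $p\gg1/A$. So at a typical context, many rejected arms may beat the pool. The first lemma limits the amount by which they do so. It applies because $f_a-M$ is concave.

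**Lemma 5.1 (Tail extrapolation).** *Let $Y$ be a $\nu$-integrable concave function and let $m\ge0$. Suppose $\mathbb EY\ge-m$ and $\nu(Y>0)<p$. For $z\ge z_p$, put $y=m(z/z_p-1)$. Then*
$$\nu(Y>y)\le\Psi(z),\qquad \mathbb E(Y-y)_+\le\frac m{z_p}\,\mathbb E(Z-z)_+ .$$

The proof rests on the concavity of quantiles of concave functions. In the Gaussian case this is a known consequence of Ehrhard's inequality (see Kwapień, 1994; Paouris and Valettas, 2018). Deguchi et al. (2026) use a related extrapolation for graph coloring.

The second lemma bounds the cost of screening. Let $\Lambda=\ln(A/(p\delta))$.

**Lemma 5.2 (Screening).** *Suppose $|\hat w_b|\le3\sigma$ for all $b\in S$. There is a screen that is correct with probability at least $1-\delta/(2A)$ and uses at most $\sqrt d\,(\Lambda/\tau)^C$ pulls. For Gaussian $\nu$, it runs in time polynomial in $A$, $d$, $1/p$, $1/\tau$ and $\Lambda$. If in addition the noise is known to be $N(0,\sigma^2)$, then $(\Lambda/\tau)^C$ pulls suffice.*

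The number of pulls can be much smaller than $1/p$. The screen therefore need not observe a reward at any context where the new arm wins.

**Theorem 5.3.** *Under A I–A III, Contextual-Sieve uses at most $(d/p+A\sqrt d)(\Lambda/\tau)^C$ rounds. With probability at least $1-\delta$, for every nonempty $B\subseteq[A]$ and every $z\ge z_p$,*
$$V(\Omega)\ \ge\ \frac{z_p}{z+|B|\,\mathbb E(Z-z)_+}\,V(B)-5\tau, \tag{2}$$
$$\nu\Big(R(x)>(1+5\tau)(z/z_p-1)+5\tau\Big)\le A\Psi(z)+p. \tag{3}$$

Taking $z=z_p$ in (2) gives $V(\Omega)\ge V(B)-|B|p-5\tau$. So the sieve competes with the best set of $k$ arms, to within $O(\tau)$, in $(kd+A\sqrt d)(\Lambda/\tau)^C$ rounds. Taking $z$ near the expected maximum of $A$ copies of $Z$ gives the upper bounds in our main theorem. In its statement, $\lesssim$ and $\asymp$ hide constants and powers of $\ln(Ad/\epsilon)$.

**Theorem 5.4.** *Fix $\epsilon_0\in(0,1)$. There is $A_0$, depending only on $\epsilon_0$ and $\sigma$, such that the following hold for all $A\ge A_0$, $d\ge1$ and $0<\epsilon\le\epsilon_0$.*

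*(a) For every log-concave $\nu$,*
$$\frac{A^{(1-\epsilon)^2}d+A\sqrt d}{\epsilon^2}\ \lesssim\ T^*(\epsilon)\ \lesssim\ \frac{A^{1-\epsilon}d+A\sqrt d}{\epsilon^2},\qquad T^{\rm na}(\epsilon)\asymp\frac{Ad}{\epsilon^2}.$$

*(b) For Gaussian $\nu$,*
$$T^*(\epsilon)\asymp\frac{A^{(1-\epsilon)^2}d+A\sqrt d}{\epsilon^2}.$$

*(c) For Gaussian $\nu$ and noise known to be $N(0,\sigma^2)$,*
$$T^*(\epsilon)\asymp\frac{A^{(1-\epsilon)^2}d+A}{\epsilon^2},\qquad T^{\rm na}(\epsilon)\asymp\frac{Ad}{\epsilon^2}.$$

*The upper bounds in (b) and (c) are attained in polynomial time.*

The first term pays for the arms that must be learned, and the second pays for inspecting the rest. When $\epsilon=O(1/\ln A)$, the bounds reduce to the familiar $Ad/\epsilon^2$. When $A^\epsilon\ge\sqrt d$, the two sides of (a) agree for every log-concave distribution. As an example of (b), if $A=d$ and $\epsilon=0.2$, the optimal budget is $d^{1.64+o(1)}$, while non-adaptive exploration needs $d^{2+o(1)}$.

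Maiti et al. (2026) obtained a polynomial advantage for adaptivity in linear bandits without contexts, also by evaluating parts of the problem before learning them. Their action set is a union of Euclidean balls, and their bounds show that for a finite action set the minimax advantage is at most logarithmic in its size. With contexts, Theorem 5.4 gives a polynomial advantage already for $A=d$ arms.

## 6 Discussion

### 6.1 The Learning Curve

**Corollary 6.1.** *Let $\nu$ be Gaussian, $A=\lceil d^\alpha\rceil$ and $T=\lceil d^\beta\rceil$, with $\alpha,\beta>0$ fixed. As $d\to\infty$, the minimax simple regret tends to*
$$
\begin{cases}
1, & \beta<\max(1,\alpha+\tfrac12),\\[2pt]
1-\sqrt{(\beta-1)/\alpha}, & \max(1,\alpha+\tfrac12)<\beta<\alpha+1,\\[2pt]
0, & \beta\ge\alpha+1 .
\end{cases}
$$
*The minimax cumulative regret divided by $T$ has the same limit. For non-adaptive learners, the minimax simple regret tends to $1$ for every $\beta<\alpha+1$.*

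For $\alpha>1/2$ the curve has a jump. In the worst case nothing can be gained before the budget allows every arm to be inspected. Just past that point, a fraction $\sqrt{1-1/(2\alpha)}$ of the optimal value is attainable.

### 6.2 Limitations

Deshmukh et al. (2018) consider dependent contexts, more general kernels and a guarantee at each individual context. Our results concern i.i.d. contexts and linear rewards, and they control regret on average or, through (3), on most contexts. For non-Gaussian $\nu$, our screen integrates over $\nu$, and we make no claim about its running time. The logarithmic factors are large and have not been optimized, and we report no experiments.

## 7 Conclusion

With log-concave contexts, a near-optimal policy can be found without estimating most of the reward functions, but only by exploring adaptively. For Gaussian contexts, the optimal budget is that of learning $A^{(1-\epsilon)^2}$ arms and inspecting all the others. For other log-concave distributions we place this exponent between $(1-\epsilon)^2$ and $1-\epsilon$. Its exact dependence on the distribution remains open.

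## Appendix A. Remarks and Standard Facts

We use the following facts about a log-concave $\nu$ with mean zero and identity covariance.

**(F1)** (Prékopa, 1971; Ehrhard, 1983.) For convex sets $K,K'$ and $\lambda\in[0,1]$,
$$\nu(\lambda K+(1-\lambda)K')\ge\nu(K)^\lambda\nu(K')^{1-\lambda}.$$
If $\nu$ is Gaussian and $\Phi$ is the standard normal distribution function, then also
$$\Phi^{-1}\big(\nu(\lambda K+(1-\lambda)K')\big)\ge\lambda\Phi^{-1}(\nu(K))+(1-\lambda)\Phi^{-1}(\nu(K')).$$

**(F2)** (Borell, 1974.) Every seminorm $N$ satisfies $\nu\big(N>t(\mathbb EN^2)^{1/2}\big)\le2e^{-ct}$. Consequently,
$$\nu(|\langle v,\phi\rangle|>t|v|)\le2e^{-ct},\qquad \nu(|\phi|>t\sqrt d)\le2e^{-ct},$$
$$\mathbb E\max_{a\le A}|\langle v_a,\phi\rangle|\le CL\max_a|v_a|.$$

**(F3)** (Guédon and Milman, 2011.) For all $t\ge0$,
$$\nu\big(\big||x|-\sqrt d\big|\ge t\sqrt d\big)\le Ce^{-c\sqrt d\min(t^3,t)}.$$
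In particular, $\mathbb E|x|\ge\sqrt d\,(1-Cd^{-1/3})$.

Assumptions A II and A III give $|w_a|\le2\sigma$. By (F2) and Cauchy–Schwarz, $\mathbb E\,r^2\langle v,\phi\rangle^2\le C|v|^2$, which is the bound $\Gamma\preceq CI$. Also by (F2), every policy has average regret at most $CL$.

*Proof of Lemma 4.1.* By Markov's inequality, the mean of $Cd/\eta^2$ copies of $u$ is within $\eta/3$ of $w_a$ with probability at least $3/4$. Among $C\ln(2/\delta)$ independent such means, a strict majority are this close with probability at least $1-\delta$. Return any mean that is within $2\eta/3$ of a strict majority of the means. One exists, and it is within $\eta$ of $w_a$ because two strict majorities intersect. ∎

## Appendix B. Tail Extrapolation

*Proof of Lemma 5.1.* For $s$ with $0<\Psi(s)<1$, define the nondecreasing function
$$\psi(s)=\max\{t:\nu(Y\ge t)\ge\Psi(s)\}.$$
We have $\psi(s)\ge t$ exactly when $\Psi(s)\le\nu(Y\ge t)$. Since $\Psi(Z)$ is uniform, $\psi(Z)$ has the law of $Y$.

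We claim that $\psi$ is concave. The sets $K=\{Y\ge\psi(s)\}$ and $K'=\{Y\ge\psi(s')\}$ are convex, with measures at least $\Psi(s)$ and $\Psi(s')$. Recall that $\Psi(s)=\Phi(-s)$ in the Gaussian case and $\Psi(s)=e^{-1-s}$ otherwise. In both cases (F1) gives
$$\nu(\lambda K+(1-\lambda)K')\ge\Psi(\lambda s+(1-\lambda)s').$$
On this set $Y\ge\lambda\psi(s)+(1-\lambda)\psi(s')$, by concavity of $Y$. This proves the claim.

Jensen's inequality gives $\psi(0)\ge\mathbb E\psi(Z)\ge-m$, and $\nu(Y>0)<p$ gives $\psi(z_p)\le0$. For $s\ge z_p$, concavity yields
$$0\ge\psi(z_p)\ge\frac{z_p}s\,\psi(s)-\Big(1-\frac{z_p}s\Big)m ,$$
so $\psi(s)\le m(s/z_p-1)$. By monotonicity, $\psi(s)\le y+(m/z_p)(s-z)_+$ for every $s$. Substituting $s=Z$ proves both claims. ∎

## Appendix C. Screening an Arm

We condition on the past, so that $M$ is a fixed, known function. Put $Y=f_a-M$. To satisfy (1), the screen must accept when $\nu(Y>4\tau)\ge p$ and reject when $\nu(Y>2\tau)<p/100$.

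### C.1 Proof of Lemma 5.2 for Gaussian contexts

Following Kong et al. (2020), we estimate the mean and covariance of the reward vector and simulate from the estimate. We compare the two laws by Gaussian interpolation, as in Chatterjee (2005), using a function for which the comparison is multiplicative.

The vector $U=(f_a(x),(\hat f_b(x))_{b\in S})$ is Gaussian. Index its first coordinate by $0$. Set $\kappa=\tau^{-1}\ln(10A/p)$ and
$$F(y)=\frac{e^{\kappa(y_0-3\tau)}}{e^{\kappa(y_0-3\tau)}+\sum_{b\in S}e^{\kappa y_b}}.$$
Then $F(U)\ge0.9$ when $Y>4\tau$, and $F(U)\le p/10$ when $Y\le2\tau$. Hence
$$0.9\,\nu(Y>4\tau)\le\mathbb EF(U)\le\nu(Y>2\tau)+p/10. \tag{4}$$

**Estimating the law of $U$.** Let $\eta=c/\kappa^2$. The unknown entries of the mean and covariance of $U$ are $b_a$, the products $\langle\theta_a,\hat\theta_b\rangle$, and $|\theta_a|^2$.

Entries of the first two kinds are means of known linear functions of $u$ with variance at most $C$. For $|\theta_a|^2$, take the inner product of two independent averages of $n$ copies of $rx$. It is unbiased and, since $\Gamma\preceq CI$, has variance at most $C(1/n+d/n^2)$.

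Taking medians of $C\Lambda$ repetitions estimates all entries to within $\eta$, with failure probability at most $\delta/(4A)$. This uses $C\Lambda(\eta^{-2}+\sqrt d/\eta)$ pulls. If the noise is $N(0,\sigma^2)$, then $|\theta_a|^2=\operatorname{Var}(r)-\sigma^2$ and $\mathbb Er^4\le C$, so $C\Lambda\eta^{-2}$ pulls suffice.

Next find a positive semidefinite matrix within $2\eta$, entrywise, of the estimated covariance. This semidefinite program is feasible with slack: take the true covariance plus $\eta I/2$. Let $\tilde U$ be Gaussian with the estimated mean and this covariance. Its parameters differ from those of $U$ by at most $3\eta$ in each entry.

**Multiplicative comparison.** Let $\pi_i$ be the softmax weights in the definition of $F$, so that $F=\pi_0$. Then
$$\partial_iF=\kappa F(1_{i=0}-\pi_i),$$
$$\partial_{ij}F=\kappa^2F\big[(1_{i=0}-\pi_i)(1_{j=0}-\pi_j)-\pi_i(1_{i=j}-\pi_j)\big].$$
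So $\sum_i|\partial_iF|\le2\kappa F$ and $\sum_{i,j}|\partial_{ij}F|\le6\kappa^2F$.

Let $U_t$ be Gaussian with mean $\mu(t)$ and covariance $\Sigma(t)$ interpolating linearly between those of $U$ and $\tilde U$. Gaussian integration by parts gives
$$\Big|\frac d{dt}\mathbb EF(U_t)\Big|=\Big|\sum_i\dot\mu_i\,\mathbb E\partial_iF+\frac12\sum_{i,j}\dot\Sigma_{ij}\,\mathbb E\partial_{ij}F\Big|\le(6\kappa+9\kappa^2)\,\eta\;\mathbb EF(U_t).$$
For small enough $c$, it follows that $\mathbb EF(\tilde U)/\mathbb EF(U)\in[0.9,1.1]$.

**Decision.** By (4), $\mathbb EF(\tilde U)\ge0.81p$ when the screen must accept, and $\mathbb EF(\tilde U)\le0.13p$ when it must reject. Average $F$ over $C\Lambda/p$ simulated copies of $\tilde U$, and accept if the average is at least $p/2$. By Chernoff's bound this errs with probability at most $\delta/(4A)$. The simulation uses no pulls. ∎

### C.2 Proof of Lemma 5.2 for log-concave contexts

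The law of $Y$ is no longer determined by two moments. Lee et al. (2023) estimate polynomial functionals of the rewards by unbiased products. We use a Poisson product (see Beskos et al., 2006) together with a band-limited threshold function. Its derivatives are localized, which makes the standard deviation proportional to the probability being tested.

**Threshold functions.** Let $J=\lceil\log_2(1/p)\rceil+10$ and $\gamma=2\tau/J$. For $0\le k\le J$, put $t_k=2\tau+k\gamma$ and $q_k=\nu(Y>t_k)$. Since $Y\le f_a-\hat f_b$ for any $b\in S$, (F2) provides $Q=CJ\ge4$ and $R_0=CJ\sqrt d$ with
$$\nu(Y>Q)\le2^{-J},\qquad \nu(|\phi|>R_0)\le2^{-J}.$$

Fix $k<J$ and set $\omega_0=6J/\gamma$. The Fejér density $(1-\cos\omega_0y)/(\pi\omega_0y^2)$ has Fourier support $[-\omega_0,\omega_0]$. Its mass outside $[-\gamma/2,\gamma/2]$ is at most $8/(\pi\omega_0\gamma)\le1/(2J)$. Let $g$ be its convolution with the indicator of $[t_k+\gamma/2,\,Q+\gamma]$. Then $0\le g\le1$, with $g\ge1-1/(2J)$ on $[t_{k+1},Q]$ and $g\le1/2$ on $(-\infty,t_k]$.

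Put $h=g^J$. Then $h\ge1/2$ on $[t_{k+1},Q]$, and
$$h(y)=\int_{|\omega|\le J\omega_0}\hat h(\omega)e^{i\omega y}\,d\omega$$
with $\hat h$ bounded.

Bernstein's inequality for band-limited functions gives $|g^{(j)}|\le\omega_0^j$. By the product rule, $h^{(j)}$ is a sum of $J^j$ products, each with at least $J-j$ undifferentiated factors. With $\omega_1=2J\omega_0$, this gives for every $j\ge0$
$$|h^{(j)}(y)|\le\omega_1^j\,W(y),\qquad W(y)=1\{y>t_k\}+2^{-J}. \tag{5}$$

**The statistic.** Let $n=C_1\omega_1^2R_0J$ for a large constant $C_1$, so that $n\le CJ^8\sqrt d/\tau^2$. Pull the arm $N\sim{\rm Poisson}(n)$ times to obtain $u_1,\dots,u_N$. With $\chi=1\{|\phi(x)|\le R_0\}$, define the real number
$$H_k=\mathbb E_x\Big[\chi\int\hat h(\omega)\,e^{-i\omega M(x)}\prod_{s\le N}\Big(1+\frac{i\omega\langle u_s,\phi(x)\rangle}n\Big)d\omega\Big].$$

For i.i.d. integrable $\xi_s$, we have $\mathbb E\prod_{s\le N}(1+\xi_s)=e^{n\mathbb E\xi_1}$. So the product in $H_k$ has mean $e^{i\omega f_a(x)}$. Its second absolute moment is $e^{\omega^2\phi^\top\Gamma\phi/n}$, which is bounded on the domain of integration. Fubini's theorem therefore applies to the first two moments of $H_k$. In particular $\mathbb EH_k=\mathbb E_x[\chi h(Y)]$, and so
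$$\tfrac12\big(q_{k+1}-2^{1-J}\big)\le\mathbb EH_k\le q_k+2^{-J}. \tag{6}$$

**Bound on the variance.** Let primes denote an independent context, and put $K=\phi^\top\Gamma\phi'/n$. By the Poisson identity, the products at $(x,\omega)$ and $(x',\omega')$ have joint moment
$$\exp\big(i\omega f_a(x)+i\omega'f_a(x')-\omega\omega'K\big).$$
Expand $e^{-\omega\omega'K}=\sum_j(i\omega)^j(i\omega')^jK^j/j!$. The term $j=0$ contributes $(\mathbb EH_k)^2$. Using (5) on the other terms,
$$
\begin{aligned}
\operatorname{Var}H_k&=\mathbb E_{x,x'}\Big[\chi\chi'\sum_{j\ge1}\frac{K^j}{j!}h^{(j)}(Y)h^{(j)}(Y')\Big]\\
&\le\mathbb E_{x,x'}\big[\chi\,W(Y)W(Y')\,(e^{\Xi}-1)\big],
\end{aligned}
$$
where $\Xi=\omega_1^2|K|$.

Fix $x$ with $\chi=1$. Then $|\Gamma\phi|\le CR_0$, so (F2) gives $\mathbb P_{x'}(\Xi>t)\le2e^{-cC_1Jt}$. For large $C_1$, this implies $\mathbb E_{x'}[e^\Xi;\,\Xi>10^{-4}]\le10^{-4}\,2^{-J}$. On the complementary event, $e^\Xi-1\le2\cdot10^{-4}$. Since $\mathbb EW(Y)=q_k+2^{-J}$, we conclude that
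$$\operatorname{Var}H_k\le3\cdot10^{-4}\,(q_k+2^{-J})^2.$$

**Decision.** Let $\bar H_k$ be the median of $C\Lambda$ independent copies of $H_k$, using the same pulls for all $k$. By Chebyshev's inequality and a union bound, with probability at least $1-\delta/(4A)$,
$$|\bar H_k-\mathbb EH_k|\le0.04\,(q_k+2^{-J})\quad\text{for all }k<J.$$
Accept if $\max_k\bar H_k\ge p/10$. Recall that $2^{-J}\le p/1024$.

- If $q_0<p/100$, then (6) gives $\bar H_k\le1.04(q_0+2^{-J})<p/10$ for all $k$. The arm is rejected.
- If $q_J\ge p$, then some $k$ has $q_{k+1}\ge q_k/2$, since otherwise $q_J<2^{-J}$. For this $k$ we have $q_{k+1}\ge p$, and (6) gives $\bar H_k\ge(0.49-0.09)q_{k+1}\ge0.4p$. The arm is accepted.

The total number of pulls is Poisson with mean $C\Lambda n$. Capping it at twice its mean adds at most $\delta/(4A)$ to the failure probability. ∎

## Appendix D. Simple Regret Analysis

### D.1 Proof of Theorem 5.3

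The bound on the number of rounds follows from Lemmas 4.1 and 5.2 and the cap on $|S|$.

A successful fit has $|\hat w_b|\le3\sigma$. By a union bound over the first failing call, all fits and screens succeed with probability at least $1-\delta$. We work on this event. By (F2) and the choice of fitting accuracy,
$$\nu(|\hat f_b-f_b|>\tau)\le\frac p{200A}\quad(b\in S),\qquad \mathbb E_x\max_{b\in S}|\hat f_b-f_b|\le\tau. \tag{7}$$

**The cap never excludes an accepted arm.** By (7) and A II, $\mathbb EM$ stays in $[-\tau,1+\tau]$. By (1) and (7), an added arm satisfies $\nu(\hat f_a-M>\tau)\ge p/200$. It therefore raises $\mathbb EM$ by at least $p\tau/200$.

If a new arm $a$ is accepted when the pool is $S$, then (1) gives
$$1+\tau\ge\mathbb E\max(M,f_a)\ge-\tau+(|S|-1)\frac{p\tau}{200}+\frac{2p\tau}{100}.$$
Hence $|S|\le600/(p\tau)$, and the arm is added.

**The value of the pool.** Let $M$ now be the final maximum. Put $m=\mathbb EM+4\tau\in(0,1+5\tau]$ and $Y_a=f_a-M-4\tau$. Each $Y_a$ is concave, and $\mathbb EY_a=b_a-m\ge-m$.

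We also have $\nu(Y_a>0)<p$ for every arm. For arms in the pool this follows from (7). For rejected arms it follows from (1), because $M$ only increases.

With $y=m(z/z_p-1)$, Lemma 5.1 gives
$$V(B)=m+\mathbb E\max_{a\in B}Y_a\le m+y+\sum_{a\in B}\mathbb E(Y_a-y)_+\le\frac m{z_p}\big(z+|B|\,\mathbb E(Z-z)_+\big).$$
By (7), $V(\Omega)\ge\mathbb EM-\tau=m-5\tau$. This proves (2).

Finally, $R(x)\le\max_aY_a(x)+4\tau+\max_{b\in S}|\hat f_b(x)-f_b(x)|$. The tail bound in Lemma 5.1, together with (7) and a union bound, proves (3). ∎

The remark after the theorem follows from $\mathbb E(Z-z_p)_+\le p$ and $z_p\ge1$.

### D.2 Upper bounds in Theorem 5.4

Fitting every arm to accuracy $c\epsilon/L$, with total failure probability $c\epsilon/L$, gives expected regret at most $\epsilon$ by (F2). Hence $T^*(\epsilon)\le T^{\rm na}(\epsilon)\lesssim Ad/\epsilon^2$. This settles the case $\epsilon\le7/L$, because then $A\le e^{14}A^{(1-\epsilon)^2}$.

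For $\epsilon>7/L$, take $\rho=1-\epsilon+7/L$, $\tau=1/L$ and $\delta=c/L^2$. Let $z=\sqrt{2L}$ in the Gaussian case and $z=L$ otherwise. Set $p=\Psi(\rho z)$, which is at most $1/8$ for $A\ge A_0$.

In both cases $A\,\mathbb E(Z-z)_+\le z/L$. Indeed, the expectation is at most $e^{-z^2/2}/z^2$ in the Gaussian case and equals $e^{-1-z}$ otherwise. So (2) with $B=[A]$ gives
$$V^*-V(\Omega)\le1-\frac\rho{1+1/L}+\frac5L\le\epsilon-\frac1L .$$
The failure event adds at most $CL\delta\le1/L$ to the expected regret.

In the Gaussian case, $1/p\le CzA^{\rho^2}\le Ce^{14}zA^{(1-\epsilon)^2}$. Otherwise $1/p=e^8A^{1-\epsilon}$. Since $\Lambda/\tau\le CL^2$, Theorem 5.3 gives the upper bounds in (a) and (b). The last sentence of Lemma 5.2 gives the upper bound in (c). ∎

## Appendix E. Lower Bounds

Here $\nu$ is any distribution satisfying A I, and $A\ge A_0$ is large. We fix a learner with budget $T$ and expected regret at most $\epsilon$ on all *admissible* instances, meaning those that satisfy A II and A III. Its transcript includes its random seed. The noise is $N(0,\sigma^2)$ except in Section E.4.

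### E.1 Gaussian priors

Let all $b_a=0$. Give some arms independent priors $\theta_a\sim N(0,s^2I/d)$ and noise $N(0,\varsigma^2)$ with $\varsigma\ge1$, and set $\theta_a=0$ for the other arms.

The learner's choices contribute no factor to the likelihood that depends on the parameters. So the posterior of a random $\theta_a$ is Gaussian, with a mean $\mu_a$ and covariance
$$\Big(\frac d{s^2}I+\frac{G_a}{\varsigma^2}\Big)^{-1}=:\frac{s^2}dI-D_a,\qquad G_a=\sum_{t:\,a_t=a}x_tx_t^\top .$$
Let $N_a$ be the number of pulls of arm $a$. Diagonalizing $G_a$ and using the law of total variance gives
$$0\preceq D_a\preceq\frac{s^2}dI,\qquad \operatorname{tr}D_a\le\min\Big(\frac{s^2N_a}d,\frac{s^4\operatorname{tr}G_a}{d^2}\Big),\qquad \mathbb E|\mu_a|^2=\mathbb E\operatorname{tr}D_a. \tag{8}$$
Note also that $\sum_{a\in[A]}\mathbb E\operatorname{tr}G_a=Td$.

Let $\Theta$ be the matrix with rows $\theta_a$. Since $\mathbb E_x\max_a|\langle\theta_a,x\rangle|\le\|\Theta\|_F$, the value $V^*$ is 1-Lipschitz in $\Theta$, and every policy has regret at most $2\|\Theta\|_F$. By Gaussian concentration, each of $V^*$ and $|\theta_a|$ exceeds its mean by $st$ with probability at most $e^{-dt^2/2}$. Averaging the learner's guarantee over the prior gives
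$$\mathbb EV^*-\mathbb EV(\Omega)\le\epsilon+2\sqrt{\mathbb E\|\Theta\|_F^2\cdot\mathbb P(\text{inadmissible})}. \tag{9}$$

### E.2 The cost of learning

**Lemma E.1.** *If $d\ge L^3$, then $T\ge A^{(1-\epsilon)^2}d/(\epsilon^2L^C)$.*

*Proof.* Let $v=\min(1,\epsilon L)$ and $s=v/\big((1+1/L)\sqrt{2L}\big)$. Give every arm the Gaussian prior.

The expected maximum of $A$ independent standard normals lies between $\sqrt{2L}\,(1-C\ln L/L)$ and $\sqrt{2L}$. Conditioning on $x$ and using (F3),
$$v\,(1-C\ln L/L)\le\mathbb EV^*\le s\sqrt{2L}.$$
By concentration, the instance is inadmissible with probability at most $e^{-d/L}+Ae^{-d/2}\le2e^{-L^2}$. So the last term of (9) is at most $v/L$.

We next bound $\mathbb EV(\Omega)$. Fix a test context $x$, and put
$$\xi_a=\langle\mu_a,x\rangle,\qquad q_a=x^\top D_ax,\qquad s_x^2=s^2|x|^2/d .$$
Then $0\le q_a\le s_x^2$. Computing $\mathbb Ee^{\pm\lambda\langle\theta_a,x\rangle}$ once from the prior and once from the posterior gives $\mathbb Ee^{\pm\lambda\xi_a-\lambda^2q_a/2}=1$. Therefore
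$$
\begin{aligned}
e^{-\lambda^2s_x^2/2}\,\mathbb E[\cosh\lambda\xi_a-1]&\le\mathbb E\big[(\cosh\lambda\xi_a-1)e^{-\lambda^2q_a/2}\big]\\
&=\mathbb E\big[1-e^{-\lambda^2q_a/2}\big]\le\tfrac12\lambda^2\,\mathbb Eq_a .
\end{aligned}
$$
For $\lambda>0$ we have $e^{\lambda\max_a\xi_a}\le2+2\sum_a(\cosh\lambda\xi_a-1)$. Jensen's inequality then gives
$$\mathbb E\max_a\xi_a\le\frac{\lambda s_x^2}2+\frac1\lambda\ln\Big(2+\lambda^2\sum_a\mathbb Eq_a\Big).$$
The policy is a function of the transcript, so its expected reward at $x$ is at most $\mathbb E\max_a\xi_a$. Averaging over $x$, with Jensen's inequality and (8),
$$\mathbb EV(\Omega)\le\frac{\lambda s^2}2+\frac1\lambda\ln\Big(2+\frac{\lambda^2s^4T}d\Big).$$

Let $\rho=1-\epsilon-C_2\ln L/L\in(0,1)$ for a large constant $C_2$, and take $\lambda=\rho\sqrt{2L}/s$. Then $\lambda^2s^4\le v^2$. Suppose that $2+v^2T/d\le A^{\rho^2}$. The last display gives $\mathbb EV(\Omega)\le\rho s\sqrt{2L}\le\rho v$. Substituting in (9) yields $\epsilon>v(\epsilon+1/L)$, which contradicts the definition of $v$.

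Hence $T>(A^{\rho^2}-2)d/v^2$. The lemma follows from $A^{\rho^2}\ge A^{(1-\epsilon)^2}L^{-2C_2}\ge4$ and $v\le\epsilon L$. ∎

### E.3 One useful arm

Put $\epsilon_1=(1+\epsilon_0)/2$ and $v_0=\epsilon_0/\epsilon_1<1$.

**Lemma E.2.** *Every learner needs $T\ge cA/\epsilon^2$. A non-adaptive learner needs $T\ge cAd/\epsilon^2$.*

*Proof.* The first claim is the classical bandit bound. Let $\mathbb P_a$ be the instance in which arm $a$ has constant mean $v=\epsilon/\epsilon_1$ and all other arms have mean zero. The guarantee forces $\mathbb P_a(\Omega(x)=a)\ge1-\epsilon_1$ for a fresh context $x$. Pinsker's inequality against the all-zero instance bounds the average of these probabilities by $1/A+\sqrt{Tv^2/(4\sigma^2A)}$. This proves the first claim, and also the second when $d$ is bounded by a constant.

Now let $d$ be large, let $v\in[\epsilon/\epsilon_1,v_0]$, and put $s=\sqrt{2\pi}\,v$. Give the Gaussian prior to a single arm $a$. By (F3),
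$$\mathbb EV^*=\mathbb E\langle\theta_a,x\rangle_+=v\,\mathbb E|x|/\sqrt d\in\big[v(1-Cd^{-1/3}),\,v\big].$$
Since $v\le v_0<1$ and $s<3$, the instance is inadmissible with probability at most $2e^{-cd}$. As $\epsilon\le\epsilon_1v$, inequality (9) gives
$$\mathbb EV(\Omega)\ge(1-\epsilon_1)v/2\qquad\text{for every choice of }a. \tag{10}$$

For a non-adaptive learner, the law of the $G_a$ does not depend on the instance. Choose $a$ with $\mathbb E\operatorname{tr}G_a\le Td/A$. By (8),
$$\mathbb EV(\Omega)\le\mathbb E|\langle\mu_a,x\rangle|\le s^2\sqrt{T/(Ad)}.$$
Comparing with (10) at $v=\epsilon/\epsilon_1$ proves the second claim. ∎

### E.4 The cost of inspection

We hide the signal in the unknown noise variance, as in Kong and Valiant (2018). Kong et al. (2020) prove an adaptive lower bound of the same order for value estimation.

**Lemma E.3.** *If $d\ge L^3$, then $T\ge cA\sqrt d/\ln(Ad)$.*

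*Proof.* We may assume $T\le Ad$. Let $s=\sqrt{2\pi}\,v_0$, $\ell=\ln(Ad)$ and $n=\lfloor c_1\sqrt d/\ell\rfloor$ for a small constant $c_1$. Since $d\ge L^3$, we have $n\ge1$ for large $A$.

Under $\mathbb P_0$, every arm has mean zero and Gaussian noise of variance
$$\varsigma_0^2(x)=1+s^2\min(|x|^2/d,\,2)\le16\le\sigma^2.$$
Under $\mathbb P_a$, arm $a$ instead has the Gaussian prior and $N(0,1)$ noise. The derivation of (10) applies with $v=v_0$. By Cauchy–Schwarz, $\mathbb E_aV(\Omega)\le s\sqrt{\mathbb P_a(\Omega(x)=a)}$ for a fresh context $x$. Hence
$$\mathbb P_a(\Omega(x)=a)\ge(1-\epsilon_1)^2/(8\pi)\qquad\text{for every }a. \tag{11}$$

**Divergence of the stopped transcript.** Fix $a$. Stop the transcript just before the reward of the $(n+1)$th pull of $a$, if there is one. Let $\mathrm{KL}_a$ be the divergence of its law under $\mathbb P_a$ from its law under $\mathbb P_0$. Let $\mu_t,D_t$ be the posterior quantities of arm $a$ before round $t$, frozen after stopping. Let $I_t$ indicate that round $t$ is one of the first $n$ pulls of $a$.

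Only rounds with $I_t=1$ contribute to $\mathrm{KL}_a$. In such a round, the predictive law of the reward under $\mathbb P_a$ is normal, with mean $\langle\mu_t,x_t\rangle$ and variance $1+s^2|x_t|^2/d-x_t^\top D_tx_t\ge1$. The chain rule and the formula for the divergence between normal laws give
$$\mathrm{KL}_a\le C\,\mathbb E_a\sum_{t\le T}I_t\Big[\langle\mu_t,x_t\rangle^2+(x_t^\top D_tx_t)^2+(|x_t|^2/d-2)_+^2\Big].$$

The indicator $I_t$ may depend on $x_t$, so we bound each term by a threshold plus an excess. Given the past, $x_t$ has law $\nu$. Apply (F2) to the seminorms $|\langle\mu_t,x\rangle|$ and $(x^\top D_tx)^{1/2}$ to get
$$\mathbb E_{x_t}\big(\langle\mu_t,x_t\rangle^2-C\ell^2|\mu_t|^2\big)_+\le\frac{|\mu_t|^2}T,$$
$$\mathbb E_{x_t}\big((x_t^\top D_tx_t)^2-C\ell^4(\operatorname{tr}D_t)^2\big)_+\le\frac{(\operatorname{tr}D_t)^2}T.$$

The thresholds are incurred in at most $n$ rounds, and the excesses in at most $T$ rounds. By (8), $\operatorname{tr}D_t\le s^2n/d$. Since $\mu_t$ is a martingale, Doob's inequality and (8) give $\mathbb E_a\max_t|\mu_t|^2\le4s^2n/d$. Bounding the third term by (F3), we obtain
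$$\mathrm{KL}_a\le C\Big(\frac{\ell^2n^2}d+\frac{\ell^4n^3}{d^2}+Ad\,e^{-c\sqrt d}\Big)\le Cc_1^2$$
for large $A$, because $d\ge L^3$.

**Choosing the arm.** The event $E_a=\{N_a>n\}\cup\{\Omega(x)=a\}$ is determined by the stopped transcript and the fresh context. Also $\sum_a\mathbb P_0(E_a)\le T/n+1$. By Pinsker's inequality, some $a$ satisfies
$$\mathbb P_a(\Omega(x)=a)\le\frac{T/n+1}A+Cc_1 .$$
For small $c_1$ and large $A$, comparison with (11) gives $T\ge cAn$. ∎

### E.5 Completing the proofs of Theorem 5.4 and Corollary 6.1

Lemma E.2 gives the non-adaptive lower bounds. It also gives the adaptive ones when $d<L^3$, since $d$ is then a logarithmic factor.

Suppose $d\ge L^3$. Lemma E.1 gives the term $A^{(1-\epsilon)^2}d/\epsilon^2$, and Lemma E.2 gives the term $A/\epsilon^2$. Both use $N(0,\sigma^2)$ noise, which proves (c).

For (a) and (b) it remains to obtain $A\sqrt d/\epsilon^2$. If $\epsilon\ge1/L$, this follows from Lemma E.3. If $\epsilon<1/L$, it is dominated by the first term, because $A^{(1-\epsilon)^2}\ge e^{-2}A$. This completes the proof of Theorem 5.4.

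For Corollary 6.1, fix $\epsilon\in(0,1)$. Theorem 5.4 gives
$$T^*(\epsilon)=d^{\max\{1+\alpha(1-\epsilon)^2,\ \alpha+1/2\}+o(1)},\qquad T^{\rm na}(\epsilon)=d^{\alpha+1+o(1)}.$$
A constant policy has regret at most $1$. Comparing these exponents with $\beta$ gives the limits for simple regret.

For the upper bound on cumulative regret, explore for at most $T/\ln T$ rounds and then commit. Our exploration rules ignore the current context, so each exploration round has expected regret at most $1$. For the lower bound, return the policy that an online learner uses in a uniformly random round. Its expected simple regret is the learner's expected cumulative regret divided by $T$. ∎
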